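# Steering a Continuum of Agents at First-Best Cost: The Power of Finitely Many Tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal uses bounded nonnegative payments to keep a continuum of agents, who act privately in a Markov decision process, on a prescribed population trajectory for $T$ dates. Recent work characterizes the optimal contracts that forget each agent's past. With undiscounted payoffs and full-support transitions, these contracts always overpay by a constant factor.

We show that bounded memory can reduce the overpayment to a constant. Suppose that a first-best plan lets a mass $\delta$ of agents in each state act as they would without pay. Then $O(\log(1/\delta))$ public tiers implement the trajectory exactly, at the first-best cost plus $O(\log(1/\delta))$. Neither bound depends on $T$, and both have the optimal order. For constant targets we obtain a trichotomy: with $K$ tiers, the excess cost is bounded for a fixed $K$, or is of order $Te^{-\Theta(K)}+\log T$, or is linear in $T$ for every contract. In the work–shirk model we determine the number of promise levels at which the rent drops from linear to bounded, including its leading constant.

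## 1 Introduction

A principal who can pay only for outcomes, and cannot impose fines, must leave agents a rent on top of the cost of their effort. When she controls a population for a long time, she wants to know whether this rent must keep growing, and how complicated a contract she needs to stop it.

Consider a platform that needs 99% of its providers to exert hidden effort each day. A daily success bonus achieves this, at a rent proportional to the horizon. The classical remedy keeps an account of deferred pay for each provider, but the number of possible balances grows with time. The platform would prefer to sort providers into a fixed number of tiers.

Anonymous (2027) formulate the problem of implementing a population trajectory at minimum payment. They prove that finitely many offers per state and date suffice when agents are *repooled* after every transition, so that offers ignore the past. This is the case of one tier. We ask whether finitely many offers can compete with all history-dependent contracts, and even with a principal who observes actions.

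There is an apparent obstacle. With finitely many tiers, obedient agents keep reaching the lowest working tier through bad luck. They can be motivated there only by the risk of losing much of their future pay. If they are dismissed, the dismissed mass accumulates and the trajectory is lost. If they are simply reinstated, the threat is empty.

We overcome this by letting the value of a tier depend on the date. Agents who fall off a points ladder earn their balance back in batches, through a rescue procedure that uses three tiers. Small balances can be rebuilt quickly, which leaves time for many attempts. Permanent dismissals then have a summable probability.

### 1.1 Our contributions

**Bounded memory and bounded rent.** If a plan leaves an idle mass $\delta$ in every state, then $O(\log(1/\delta))$ tiers implement it exactly with total rent $O(\log(1/\delta))$ (Theorem 3.1). The trajectory may vary arbitrarily over time.

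**Matching lower bounds.** When positive effort costs are bounded away from zero, both logarithms are necessary. With too few tiers, the rent is linear in $T$ (Theorem 3.2).

**The cost of holding a population steady.** For finite action sets and constant targets, a linear program determines which of three growth rates the cost of moral hazard has (Theorem 3.3).

**A sharp threshold.** In the work–shirk model, $(1+o(1))\log_r(1/\delta)$ promise levels are necessary for sublinear rent and sufficient for bounded rent, with $r$ explicit (Proposition 3.4).

### 1.2 Related work

**Contracts in MDPs.** Our model is that of Anonymous (2027), with tiers added. Bollini et al. (2024) show that Markov contracts can be suboptimal and are hard to approximate. They and Gan et al. (2025) compute near-optimal history-dependent policies from grids of promised utilities whose size grows with the horizon. Neither paper imposes a population trajectory.

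**Long relationships.** Promised utility as a state variable goes back to Spear & Srivastava (1987). Radner (1985) shows that repetition can approach the first best. Chassang (2013) gives such guarantees under limited liability, and Sugaya & Wolitzky (2025) study convergence rates. These results do not keep memory bounded. We borrow deferred balances, cash payments at an upper boundary, and termination lotteries from Clementi & Hopenhayn (2006) and DeMarzo & Fishman (2007). Dellarocas (2005) studies finite rating systems under moral hazard, where an efficiency loss persists.

**Finite memory with a clock.** In hypothesis testing with bounded likelihood ratios, time-invariant finite memory leaves a positive error (Hellman & Cover, 1970), which time-varying rules remove (Cover, 1969; Koplowitz, 1975). Our scheduled retries are inspired by these rules. A contract must, in addition, keep every promise and motivate almost everyone at every date. A clock does not always suffice against a strategic observer: Hansen et al. (2025) show that bounded public memory is worthless in the Big Match. The potential in our lower bound is a rank-dependent mean in the sense of Yaari (1987).

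## 2 Model

We treat one type, since observable types can be handled separately. Agents are risk neutral and do not discount.

**Notation.** Write $\operatorname{sp}(z)=\max z-\min z$. Logarithms are natural unless a base is shown. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences.

### 2.1 Population and effort costs

A unit mass of agents moves on a set $\Omega$ of $n\ge2$ states, with decisions at dates $1,\dots,T$. In state $s$, an action $a$ from a compact set $A_s$ gives payoff $b_s(a)$ and next-state distribution $P_s(a)$, both continuous in $a$. Population masses equal the probabilities for a representative agent. A target specifies the state masses $\bar\mu_1,\dots,\bar\mu_{T+1}$, where $\bar\mu_1$ is the initial distribution.

**Assumption 1.** *All transition probabilities and initial masses are at least $\beta>0$.*

Let $V_t$ be the optimal value of an unpaid agent, with $V_{T+1}=0$. The *effort cost* of an action is
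$$c_t(s,a)=V_t(s)-b_s(a)-P_s(a)\cdot V_{t+1}\ge0.$$
An action of cost zero is *idle*, and every state has one at every date. By telescoping, an agent maximizes expected payments minus effort costs.

Under Assumption 1, the Bellman operator contracts the seminorm $\operatorname{sp}$ by the factor $1-n\beta$. Hence $c_t$ converges geometrically to a limit $c_\infty$ as $T-t\to\infty$. In particular, $c_t\le\bar c$ for some $\bar c>0$ independent of $T$.

### 2.2 Contracts and rents

In a *$K$-tier contract*, each agent has a public tier $j_t\in\{1,\dots,K\}$, and all start in the same tier. At date $t$ she receives an offer drawn from a distribution that depends on $(t,s_t,j_t)$. An offer consists of a payment vector $f\in[0,\bar f]^\Omega$, a rule for drawing $j_{t+1}$ given $s_{t+1}$, and a recommended action. She sees the offer, acts privately, and is paid $f(s_{t+1})$.

The contract is *admissible* if all recommendations are best responses, in which case agents follow them. The case $K=1$ is repooling. We write $K=\infty$ for an arbitrary Borel set of tiers, which allows dependence on the whole public history.

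The *rent* $R_t\ge0$ is the agent's optimal expected payment minus effort cost from date $t$ on, before she sees the offer. It is a function of $(s_t,j_t)$, and $R_{T+1}=0$. For a given offer, put
$$w(s')=f(s')+\mathbb E[R_{t+1}\mid\text{offer},s'],\qquad R'_t=\max_a\{P_{s_t}(a)\cdot w-c_t(s_t,a)\}.\tag{2.1}$$
The best responses are the maximizers, and $R_t=\mathbb E[R_t'\mid s_t,j_t]$. Total expected payment is
$$W=\mathbb E\sum_tc_t(s_t,a_t)+\mathbb ER_1.\tag{2.2}$$
Let $\mathrm{OPT}_K$ be the infimum of $W$ over admissible $K$-tier contracts that induce the target.

### 2.3 Plans and the first best

A *plan* consists of finitely supported masses $x_t(s,a)\ge0$ with
$$\sum_ax_t(s,a)=\bar\mu_t(s),\qquad\sum_{s,a}x_t(s,a)P_s(a)=\bar\mu_{t+1}.\tag{2.3}$$
Its cost is $\operatorname{cost}(x)=\sum_{t,s,a}x_t(s,a)c_t(s,a)$. The *first best* $\mathrm{FB}$ is the least cost of a plan. This is what a principal who observed actions would pay. Finite support loses nothing, by Carathéodory's theorem, so (2.2) gives $W\ge\mathrm{FB}+\mathbb ER_1$.

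Repooling always incurs a markup. An agent who idles throughout visits each state at each date with probability at least $\beta$, and then obtains each outcome with probability at least $\beta$. When $K=1$ she therefore collects at least $\beta^2W$. Thus $\mathbb ER_1\ge\beta^2W$, and
$$\mathrm{OPT}_1\ge\mathrm{FB}/(1-\beta^2).\tag{2.4}$$

A plan has *reserve* $\delta$ if it puts mass at least $\delta$ on idle actions in each state at each date. It is *$H$-inducible* if, whenever $x_t(s,a)>0$, some $z\in\mathbb R^\Omega$ satisfies
$$a\in\arg\max_{a'}\{P_s(a')\cdot z-c_t(s,a')\},\qquad\operatorname{sp}(z)\le Hc_t(s,a).\tag{2.5}$$
For finite action sets, this condition is no restriction.

**Lemma 2.1.** *Suppose that action sets are finite. There is $H\ge1$, depending only on the transition vectors, such that every plan can be replaced by an $H$-inducible plan for the same target, with no larger cost and no smaller idle masses.*

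Appendix A contains the proof.

## 3 The cost of control with finitely many tiers

Our main result bounds memory and rent together.

**Theorem 3.1.** *Let $H\ge1$ and $\bar f\ge16H\bar c$. There is $C=C(\beta,H,\bar c)$ with the following property. For every $T$, every $\delta\in(0,1/2]$, and every $H$-inducible plan $x$ with reserve $\delta$, some admissible $K$-tier contract induces exactly the masses $x_t(s,a)$ and satisfies*
$$K\le C\log(1/\delta),\qquad W\le\operatorname{cost}(x)+C\log(1/\delta).$$

Appendix B contains the proof.

**Implications of Theorem 3.1.** If a first-best plan satisfies the hypotheses with a fixed $\delta$, a fixed number of tiers comes within an additive constant of every history-dependent contract. By (2.4), repooling loses $\Omega(T)$ whenever $\mathrm{FB}=\Omega(T)$.

Each date, state, and tier uses at most one offer per action of the plan. For finite action sets, the cheapest plan with a given reserve and the vectors $z$ are found by linear programming. The contract then requires one forward pass with polynomially many arithmetic operations. If the maximizers in (2.5) are unique, every offer has a unique best response, so favorable tie-breaking is not needed.

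The next result shows that the reserve is the right parameter.

**Theorem 3.2.** *For each $\gamma>0$ there is $\kappa=\kappa(\beta,\gamma,\bar c)>0$ with the following property. Let $4\le T'\le T$ and $0<\delta\le\kappa$. Take an admissible contract, with any payment cap, whose actions up to date $T'$ are idle or cost at least $\gamma$. Suppose that the idle mass in some state $s^*$ averages at most $\delta$ over these dates. Then*

*(i) $\mathbb ER_1\ge\kappa\min\{T',\log(1/\delta)\}$, even for $K=\infty$;*

*(ii) $\mathbb ER_1\ge\kappa T'$ if $K\le\kappa\log(1/\delta)$.*

Appendix C contains the proof.

**Implications of Theorem 3.2.** Both bounds in Theorem 3.1 have the correct order for long horizons. A shortage of idle agents in a single state is enough to force them.

We next hold the population at a constant distribution $\bar\mu$. A *flow* is a solution of (2.3) for one date with $\bar\mu_t=\bar\mu_{t+1}=\bar\mu$. It is *cheapest* if it minimizes the cost under $c_\infty$.

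**Theorem 3.3.** *Suppose that action sets are finite, that each state has exactly one action $a^0(s)$ with $c_\infty(s,a^0(s))=0$, and that a flow exists. Let $\bar f\ge16H\bar c$, with $H$ from Lemma 2.1. Call a flow slack if it uses $a^0(s)$ in every state. Put $E_K(T)=\mathrm{OPT}_K-\mathrm{FB}$.*

*(a) If some cheapest flow is slack, then $\sup_TE_K(T)<\infty$ for some finite $K$.*

*(b) If some flow is slack but no cheapest flow is, then*
$$\kappa\,(Te^{-CK}+\log T)\le E_K(T)\le C\,(Te^{-\kappa K}+\log T).$$

*(c) If no flow is slack, then $\kappa T\le E_K(T)\le CT$.*

*Parts (b) and (c) hold for all $1\le K\le\infty$ and $T\ge C$. The constants do not depend on $K$ or $T$.*

Appendix D contains the proof.

**Implications of Theorem 3.3.** All three cases occur with two states. Take three actions with success probabilities $p_0<p_1<p_2$ and increasing, strictly convex costs. A target success rate in $(p_0,p_1)$ gives (a), one in $[p_1,p_2)$ gives (b), and $p_2$ gives (c). In case (b), $O(\log T)$ tiers attain the order of the unrestricted excess cost.

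Finally, consider the *work–shirk model* on $\Omega=\{0,1\}$. Work costs $c>0$ and leads to state 1 with probability $p$. Shirking is free and leads there with probability $q$, where $0<q<p<1$. The target mass of state 1 is always $p-\delta(p-q)$, so exactly a mass $\delta$ shirks at each date. Let $\bar f\ge c/(p-q)$. A contract has *$M$ levels* if each $R_t$ takes at most $M$ values.

**Proposition 3.4.** *Let $r$ be the unique root above 1 of $p+(1-p)r=r^{1-q}$. Let $M_{\rm sub}(\delta)$ and $M_{\rm bd}(\delta)$ be the least numbers of levels that implement the target with rent $o(T)$ and $O(1)$, respectively, as $T\to\infty$. Then, as $\delta\to0$,*
$$\log_r(1/\delta)-O(1)\le M_{\rm sub}(\delta)\le M_{\rm bd}(\delta)\le(1+o(1))\log_r(1/\delta).$$

Appendix E contains the proof.

**Implications of Proposition 3.4.** To leading order, the memory that permits sublinear rent already permits bounded rent. The number $\log r$ is the Cramér–Lundberg ruin exponent of a worker's normalized balance. For $q=1/2$ and $p=3/4$ we have $r=9$, so each added level asymptotically permits a ninefold smaller idle population.

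## 4 Conclusion

The growing rent in the repooled model can be removed with a bounded record of each agent. The idle mass of the plan determines how large this record must be, and the horizon plays no role.

Our results assume undiscounted payoffs, full support, and a sufficiently large constant payment cap. The constants in the general construction are not optimized and can be large. Discounting and hidden types remain open.

## References

Anonymous. Optimal control of a continuum of agents in MDPs: The power of finitely many contracts. Submitted to ICLR, 2027.

M. Bollini, F. Bacchiocchi, M. Castiglioni, A. Marchesi, and N. Gatti. Contracting with a reinforcement learning agent by playing trick or treat. arXiv:2410.13520, 2024.

S. Chassang. Calibrated incentive contracts. *Econometrica*, 81(5), 2013.

G. L. Clementi and H. Hopenhayn. A theory of financing constraints and firm dynamics. *Quarterly Journal of Economics*, 121(1), 2006.

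T. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40(3), 1969.

C. Dellarocas. Reputation mechanism design in online trading environments with pure moral hazard. *Information Systems Research*, 16(2), 2005.

P. DeMarzo and M. Fishman. Optimal long-term financial contracting. *Review of Financial Studies*, 20(6), 2007.

J. Gan, R. Majumdar, D. Mandal, and G. Radanovic. Stochastic principal-agent problems: Computing and learning optimal history-dependent policies. *NeurIPS*, 2025.

K. A. Hansen, R. Ibsen-Jensen, and A. Neyman. Stochastic games with limited public memory. arXiv:2505.02623, 2025.

M. Hellman and T. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

A. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Transactions on Information Theory*, 21(1), 1975.

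R. Radner. Repeated principal-agent games with discounting. *Econometrica*, 53(5), 1985.

S. Spear and S. Srivastava. On repeated moral hazard with discounting. *Review of Economic Studies*, 54(4), 1987.

T. Sugaya and A. Wolitzky. Non-recursive dynamic incentives: A rate of convergence approach. Manuscript, 2025.

M. Yaari. The dual theory of choice under risk. *Econometrica*, 55(1), 1987.

## A Inducible plans

*Proof of Lemma 2.1.* Fix a date and state, and drop them from the notation. Keep the idle actions, for which $z=0$ works. Replace each other action $\hat a$ by a mixture $\lambda\ge0$ that minimizes $\sum_a\lambda(a)c(a)$ subject to $\sum_a\lambda(a)P(a)=P(\hat a)$. The constraint forces $\sum_a\lambda(a)=1$. This preserves flows, does not raise cost, and does not lower idle mass.

An optimal dual vector $z$ satisfies $P(a)\cdot z\le c(a)$ for all $a$, with equality on the support of $\lambda$. For each $a$ in that support, the system
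$$(P(a')-P(a))\cdot z\le c(a')-c(a)\quad\text{for all }a'$$
is therefore feasible. By Hoffman (1952), a feasible system $Mz\le v$ has a solution with $\|z\|_\infty\le H_M\|(-v)^+\|_\infty$, where $H_M$ depends only on $M$. Here $\|(-v)^+\|_\infty\le c(a)$. Take $H\ge1$ at least twice each of the finitely many constants $H_M$. □

## B A rating system with a rescue procedure

We first build the tier dynamics without reference to the MDP, and then turn them into a contract.

A *rating system* gives each tier, at each date, a nonnegative *balance* and a label, *active* or *inactive*. The next tier is drawn with fresh randomness from a distribution that depends on $t$, $j_t$, and a bit $Y_t$, called a *demerit*. Let $X_t$ be the balance of $j_t$. Let $\mathcal F_t$ be generated by $j_1,\dots,j_t$ and $Y_1,\dots,Y_{t-1}$.

**Lemma B.1.** *Fix $\rho\in(0,1)$, $\theta>1$, and $\xi>0$. Suppose that $\sigma_1,\dots,\sigma_T\in[0,1]$ satisfy*
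$$\log\big(1+\rho\sigma_t(\theta-1)\big)\le\sigma_t(\log\theta-2\xi).\tag{B.1}$$
*For every integer $k\ge1$ there is a rating system with $k+6$ tiers such that:*

*(i) $X_1\le10(k+6)$.*

*(ii) From an inactive tier, $X_{t+1}=X_t$. From an active tier, $D_t:=X_t+\sigma_t-X_{t+1}$ is nonnegative, is at most 1 when $Y_t=0$, and satisfies $\mathbb E[D_t\mid j_t,Y_t=1]=1$.*

*(iii) If $\Pr(Y_\tau=1\mid\mathcal F_\tau)\le\rho\sigma_\tau$ for all $\tau<t$, then $j_t$ is inactive with probability at most $C_0\theta^{-k}$, where $C_0=C_0(\rho,\theta,\xi)$.*

*Proof.* All probability estimates below are made under the hypothesis of (iii).

**Calendar.** Set $\sigma_t=1$ for $t>T$, only so that the schedule is defined at all dates. The *clock* is $S_t=\sum_{\tau<t}\sigma_\tau$. Fix an integer $L\ge5$ with $\log\theta\le(L+1)\xi$. Let $i_0$ be the least integer with $i_0\ge3$ and $4^{i_0}\ge k+2$. Define
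$$Z_t=\Big\lfloor\frac{LS_t}{L+1}\Big\rfloor,\qquad e_t=Z_{t+1}-Z_t\in\{0,1\},\qquad B_t=4^{i_0}+S_t-Z_t.$$
Then $Z_t/L\le B_t-4^{i_0}<Z_t/L+2$.

For $i\ge i_0$, let $t_i$ be the first date with $Z_t=L(4^i-4^{i_0})$. *Epoch $i$* consists of the dates $t_i\le t<t_{i+1}$. Its clock length is within $1+1/L$ of $3(L+1)4^i$. Hence
$$B_t\ge4^i\ \ (t\ge t_i),\qquad B_{t_{i+1}}+k\le5\cdot4^i,\qquad3L4^i\le S_{t_{i+1}}-S_{t_i}\le4L4^i.\tag{B.2}$$

There are $k+1$ active *ladder* tiers and three *rescue* tiers. The other two tiers are inactive: the *pool*, with balance $2^{i+1}$ in epoch $i$, and the absorbing *dismissed* tier, with balance 0.

**Ladder.** An agent with $N\in\{0,\dots,k\}$ points has balance $B_t+k-N$. Everyone starts with no points, so $X_1\le\max\{64,4(k+2)\}+k$. This gives (i).

Her tentative next count is $N+Y_t-e_t$, which corresponds to balance $X_t+\sigma_t-Y_t$. A count of $-1$ is *reset* to 0. At a count of $k+1$ in epoch $i$, she drops to the pool with probability
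$$\frac1{B_{t+1}-2^{i+1}}\le2\cdot4^{-i},$$
and otherwise keeps $k$ points. These moves satisfy (ii).

Suppose that she has $k$ points at date $t$. Let $u\le t$ be the last date at which she had just entered the ladder or been reset. Entry will occur only at the dates $t_i$, so in either case $u$ is the first date at which $Z$ takes the value $Z_u$. Moreover,
$$k\le\sum_{u\le\tau<t}(Y_\tau-e_\tau)\le1+\sum_{u\le\tau<t}\Big(Y_\tau-\frac{L\sigma_\tau}{L+1}\Big).$$
For fixed $u$, (B.1) and the choice of $L$ bound the expectation of $\theta$ raised to the last sum by $e^{-\xi(S_t-S_u)}$. Also $S_t-S_u\ge Z_t-Z_u-1$. By Markov's inequality and a union bound over the values of $Z_u$, she has $k$ points with probability at most
$$\eta:=\theta^{1-k}e^{\xi}/(1-e^{-\xi}).$$
A drop at date $t$ thus has probability at most $2\eta\sigma_t4^{-i}$. By (B.2), a drop during any given epoch has probability at most $8L\eta$.

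**Sprints.** A *sprint* with floor $F\ge0$ tries to move a balance from $F+d$ to $F+d'$, where $1\le d<d'$. Its runners share one active tier. When their balance is $F+u$, put $u'=\min\{u+\sigma_t,d'\}$. If $Y_t=0$, a runner moves to $F+u'$. If $Y_t=1$, she moves there with probability $(u+\sigma_t-1)/u'$, and otherwise falls to an inactive tier with balance $F$.

These moves satisfy (ii). The sprint ends at a deterministic date, after clock time at most $d'-d+1\le d'$. Each step is survived with conditional probability at least
$$1-\frac{\rho\sigma_t}{u+\sigma_t}\ge\Big(\frac u{u+\sigma_t}\Big)^\rho.$$
The product telescopes, so the sprint succeeds with conditional probability at least $(d/(d'+1))^\rho$.

**Lifts.** A *lift* tries to move a balance from $2^m$ to $2^{m+1}$. It has a floor $F\in[0,2^{m-1}]$ and $J\le2^{m-1}$ attempts. Put $d=(2^m-F)/J\ge1$, and run $J$ sprints in succession. Sprint $l$ starts at $2^m-(l-1)d$, has floor $2^m-ld$, and ends at $2^{m+1}$. Its runners are those who failed all earlier sprints of the lift. Finishers wait in an inactive tier.

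Three tiers suffice: runners, those who fell in the current sprint, and finishers. Each sprint succeeds with conditional probability at least $(5J)^{-\rho}$. The lift therefore fails, leaving balance $F$, with conditional probability at most
$$\varepsilon_J:=\exp(-J^{1-\rho}/5).$$
It takes clock time at most $J2^{m+1}$.

**Rescue.** At date $t_i$, the previous epoch's pool, whose balance is $2^i$, starts the following sequence.

1. For $m=i,\dots,2i$, run a lift from $2^m$ with $J=2i+1-m$ attempts. This is allowed because $i+1\le2^{i-1}$. The first two lifts have floor 0, and their failures are dismissed. The others have floor $2^{i+1}$, and their failures join the current pool.
2. Run one sprint from $2\cdot4^i$ to $B_{t_{i+1}}+k$ with floor $2^{i+1}$. By (B.2), it succeeds with conditional probability at least $1/5$. Failures join the pool. Finishers wait, and enter the ladder with no points at date $t_{i+1}$.

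The clock time used is at most
$$\sum_{J\ge1}J2^{2i+2-J}+5\cdot4^i=13\cdot4^i<3L4^i,$$
so the rescue fits in the epoch. When a sprint or an epoch ends, groups are relabeled as part of the last transition, with balances unchanged. Thus the same three rescue tiers are reused throughout, and (ii) holds.

**Inactive mass.** Since each $\varepsilon_J<1$ and $\sum_J\varepsilon_J<\infty$, a rescue succeeds with conditional probability at least
$$\kappa_0:=\tfrac15\prod_{J\ge1}(1-\varepsilon_J)>0.$$
In epoch $i$ it ends in dismissal with conditional probability at most $\varepsilon_i+\varepsilon_{i+1}$.

Let $\pi_i$ be the probability of starting the rescue of epoch $i$. Then $\pi_{i_0}=0$ and $\pi_{i+1}\le(1-\kappa_0)\pi_i+8L\eta$, so $\pi_i\le8L\eta/\kappa_0$. An agent who is inactive at date $t$ dropped during the current epoch, started the current rescue, or was dismissed earlier. This has probability at most
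$$8L\eta+\frac{8L\eta}{\kappa_0}\Big(1+2\sum_J\varepsilon_J\Big)=C_0\theta^{-k}.$$
The estimate uses only demerits before date $t$, which proves (iii). □

*Proof of Theorem 3.1.* Let $\gamma_t(s)$ be the plan's mean effort cost per agent in state $s$, and let $\gamma_t=\max_s\gamma_t(s)$. Set
$$\Delta=16H\bar c,\qquad\sigma_t=\frac{6H\gamma_t}\Delta\le\frac38,\qquad\rho=1-\frac\beta{12H}.$$
Condition (B.1) holds with $\theta=1/\rho$ and $2\xi=\log(1/\rho)-(1-\rho)>0$. Apply Lemma B.1 with the least $k\ge1$ such that $C_0\theta^{-k}\le\delta/2$.

**Recommendations and demerits.** We proceed forward in time. Suppose that the state masses at date $t$ are $\bar\mu_t$, and that the hypothesis of Lemma B.1(iii) holds before $t$. The inactive mass is then at most $\delta/2$.

In each state, assign the inactive agents to part of the plan's idle mass. Give all active tiers in that state the same lottery over the remainder of $x_t(s,\cdot)$. This reproduces $x_t$, and hence $\bar\mu_{t+1}$. At least half of each state is active, so the mean cost $g_t(s)$ of its active agents lies in $[\gamma_t(s),2\gamma_t(s)]$.

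Inactive agents receive no demerits. For an active agent recommended $a$, take $z$ from (2.5). After outcome $s'$, give her a demerit with probability
$$y(s')=\frac{\max z-z(s')+Hc_t(s,a)}\Delta+\zeta_t(s),$$
where the constant $\zeta_t(s)$ is chosen so that
$$\mathbb E[y(s_{t+1})\mid s_t=s,\text{ active}]=\sigma_t-g_t(s)/\Delta.\tag{B.3}$$
The fraction in $y$ lies between $Hc_t(s,a)/\Delta$ and twice that number. Therefore
$$\sigma_t\ge\zeta_t(s)\ge\sigma_t-3Hg_t(s)/\Delta\ge0.$$
It follows that $0\le y\le1/2$ and $\max y\le2\min y$.

Consequently, given the history through the previous action, the likelihood of either value of $Y_{t-1}$ varies by a factor of at most 2 across the values of $s_t$. The new tier depends on $s_t$ only through this bit. Bayes' rule gives $\Pr(s_t=s\mid\mathcal F_t)\ge\beta/2$ for every $s$. At $t=1$ this holds by Assumption 1. For an active agent, (B.3) now gives
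$$\Pr(Y_t=1\mid\mathcal F_t)\le\sigma_t-\frac{\beta\gamma_t}{2\Delta}=\rho\sigma_t,$$
which completes the induction.

**Payments.** Put $\bar X_t=\sum_{\tau=t}^T(1-\sigma_\tau)$ and $\hat X_t=\min\{X_t,\bar X_t\}$. Pay an inactive agent $\Delta(\hat X_t-\hat X_{t+1})\in[0,\Delta]$. Pay an active agent
$$f(s')=\Delta\,\mathbb E\big[\hat X_t+\sigma_t-Y_t-\hat X_{t+1}\mid s_t,j_t,a,s'\big],$$
where $a$ is the recommendation. To see that $0\le f\le\Delta$, condition also on $Y_t$ and use Lemma B.1(ii).

- If $X_t\le\bar X_t$, the expectation is at least $\mathbb ED_t-Y_t\ge0$.
- If $X_t>\bar X_t$, it is at least $1-Y_t\ge0$, since $\hat X_{t+1}\le\bar X_t-1+\sigma_t$.
- In both cases $\hat X_t+\sigma_t-\hat X_{t+1}\le\max\{D_t,1\}$. The expectation is thus at most 1 if $Y_t=0$, and at most $\mathbb ED_t=1$ if $Y_t=1$.

**Incentives.** We show by backward induction that $R_t=\Delta\hat X_t$. Both sides vanish at $T+1$. For an inactive agent, $w$ in (2.1) is the constant $\Delta\hat X_t$, so idling is optimal and yields this rent. For an active agent,
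$$w(s')=\Delta\big(\hat X_t+\sigma_t-y(s')\big),$$
which is $z(s')$ plus a constant. The recommendation is therefore a best response. Averaging over offers and using (B.3) gives $R_t=\Delta\hat X_t$.

The contract is admissible, has $K=k+6\le C\log(1/\delta)$ tiers, and has $R_1\le10K\Delta$. Equation (2.2) completes the proof. □

**Remark B.2.** Suppose that the reserve holds only up to date $T'$. Use the construction with $T'$ in place of $T$, keeping the costs $c_t$. Afterwards, treat everyone as active and pay $\Delta(1-y(s'))$. By (B.3), each later date adds rent $\Delta(1-\sigma_t)$, independently of state and tier. All incentives are preserved, and the extra rent is at most $\Delta(T-T')$. For $T'=0$ this is a one-tier contract.

## C Lower bounds on rent

Fix an offer that recommends an action $a$ of cost $c$, and let $a^0$ be idle. Then
$$P(a)\cdot w=R'_t+c,\qquad P(a^0)\cdot w\le R'_t,\qquad\min w\le R'_t-\beta c.\tag{C.1}$$
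The first two relations follow from (2.1) and imply $\operatorname{sp}(w)\ge c$. The third follows because $P(a^0)\cdot w\ge\min w+\beta\operatorname{sp}(w)$. Since payments are nonnegative, $w(s')$ bounds the expected next rent after $s'$.

We compare the true law of the process with *tilted* laws. These change the draws of the next state and keep all offer and tier rules. By Assumption 1, they are absolutely continuous with respect to the true law.

For a bounded variable $R\ge0$ with increasing quantile function $Q_R$, define
$$\Phi(R)=\int_0^1\frac{Q_R(u)}{u+\delta}\,du,\qquad\ell=\log(1+1/\delta).$$
The rearrangement inequality gives $\Phi(R)\le\mathbb E[R/(U+\delta)]$ for every coupling with a uniform $U$ on $(0,1)$, with equality when $R=Q_R(U)$. In particular, $0\le\Phi(R)\le\ell\,\mathbb ER$.

**Lemma C.1.** *Let $R,R^+\ge0$ be bounded, and let $R$ take finitely many values, with probabilities $m_i>0$. Let $\mathbb P_i$ be the law conditional on the $i$th value. Fix $\alpha\in(0,1)$ and probability laws $\tilde{\mathbb P}_i\le\mathbb P_i/\alpha$. Let $d_i$ and $\tilde d_i$ be the means of $R^+-R$ under $\mathbb P_i$ and $\tilde{\mathbb P}_i$. There are weights $0\le\omega_i\le m_i/\delta$ with sum $\ell$ such that*
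$$\Phi(R^+)-\Phi(R)\le\sum_i\big[\omega_i'd_i+(\omega_i-\omega_i')\tilde d_i\big],\qquad\omega_i'=\frac{\omega_i-\log(1-\alpha+\alpha e^{\omega_i})}{1-\alpha}.$$
*Moreover, $0\le\omega_i'\le\min\{\omega_i,\ \log(1/\alpha)/(1-\alpha)\}$.*

*Proof.* Split $(0,1)$ into intervals of lengths $m_i$, in increasing order of the values of $R$. Let $\omega_i$ be the integral of $1/(u+\delta)$ over interval $i$. The lowest $\alpha$ fraction of that interval has integral $\log(1-\alpha+\alpha e^{\omega_i})$, so the remainder has integral $(1-\alpha)\omega_i'$.

Draw $U$ uniformly. On the lower part of interval $i$, sample from $\tilde{\mathbb P}_i$. On the remainder, sample from $(\mathbb P_i-\alpha\tilde{\mathbb P}_i)/(1-\alpha)$. The marginal law is the true one, and $R=Q_R(U)$. Hence
$$\Phi(R^+)-\Phi(R)\le\mathbb E\frac{R^+-R}{U+\delta}=\sum_i\Big[\big(\omega_i-(1-\alpha)\omega_i'\big)\tilde d_i+\omega_i'(d_i-\alpha\tilde d_i)\Big],$$
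which is the stated sum. The bounds on $\omega'_i$ follow from
$$\max\{\alpha\omega,\ \omega+\log\alpha\}\le\log(1-\alpha+\alpha e^\omega)\le\omega.\qquad\square$$

*Proof of Theorem 3.2.* **Part (i).** Put $\nu=\mathbb ER_1/(\beta\gamma)$. We may assume $\nu\le\beta T'/8$, since otherwise the claim holds. Up to date $T'$, let $N$ count the agent's non-idle dates, and let $N^*$ count her idle dates in state $s^*$.

At each non-idle date up to $T'$, tilt the next state to a minimizer of $w$. The density of this law is at most $\beta^{-N}$. By (C.1), each such date lowers expected rent by at least $\beta\gamma$, and idle dates do not raise it. Thus $\tilde{\mathbb E}N\le\nu$.

An idle date is followed by $s^*$ with probability at least $\beta$, so $\tilde{\mathbb E}N^*\ge\beta(T'-1)-2\nu\ge\beta T'/2$. Also $\tilde{\mathbb P}(N>4\nu/\beta)\le\beta/4$. Since $N^*\le T'$,
$$\delta T'\ge\mathbb EN^*\ge\beta^{4\nu/\beta}\,\tilde{\mathbb E}\big[N^*\mathbf 1\{N\le4\nu/\beta\}\big]\ge\beta^{4\nu/\beta}\,\beta T'/4.$$
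For $\delta\le(\beta/4)^2$, this gives $\nu\ge\beta\log(1/\delta)/(8\log(1/\beta))$.

**Part (ii).** Let $I_t$ be the idle mass in $s^*$ at date $t$. For odd $t<T'$, apply Lemma C.1 with $R=R_t$, $R^+=R_{t+2}$, and $\alpha=\beta^2$. The tilted law draws $s_{t+1}$ from an idle action's transition vector, and sets $s_{t+2}$ to a minimizer of the date-$(t+1)$ vector $w$.

Let $\iota_i$ be the $\mathbb P_i$-probability of idling in $s^*$ at date $t+1$. Before the second tilt, the density is at most $1/\beta$. The tilted probability of a non-idle action at $t+1$ is therefore at least $\beta-\iota_i/\beta$. By (C.1),
$$d_i\le2\bar c,\qquad\tilde d_i\le-\beta^2\gamma+\gamma\iota_i.$$
The rent takes at most $nK\le K/\beta$ values, each $\omega_i'$ is bounded by a constant, and $\sum_i\omega_i\iota_i\le I_{t+1}/\delta$. Hence
$$\Phi(R_{t+2})-\Phi(R_t)\le CK-\beta^2\gamma\ell+\gamma I_{t+1}/\delta.$$
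Sum over the $\lfloor T'/2\rfloor$ values of $t$, and use $\Phi\ge0$ and $\Phi(R_1)\le\ell\,\mathbb ER_1$. This gives
$$\mathbb ER_1\ge\lfloor T'/2\rfloor\big(\beta^2\gamma-CK/\ell\big)-\gamma T'/\ell.$$
By hypothesis, $1/\ell\le K/\ell\le\kappa$. For small enough $\kappa$, the right side is at least $\kappa T'$. □

## D Constant targets

*Proof of Theorem 3.3.* Let $v$ be the cost of a cheapest flow. By geometric convergence of $c_t$, every plan has cost $\sum_tc_\infty\cdot x_t+O(1)$, and $\mathrm{FB}=vT+O(1)$. There are also constants $t_0$ and $\gamma>0$ such that, up to date $T'=\max\{T-t_0,0\}$, the action $a^0(s)$ is idle and every other action costs at least $\gamma$.

**Upper bounds.** Repeat one flow at every date, and apply Lemma 2.1 and Remark B.2. The one-tier contract of that remark gives $E_K(T)\le CT$ in all cases. A cheapest slack flow gives (a).

For (b), mix a cheapest flow with weight $1-\lambda$ and a slack flow with weight $\lambda\in(0,1]$. The reserve is at least a constant times $\lambda$. The contract then has at most $C_1(1+\log(1/\lambda))$ tiers, for a constant $C_1$, and excess cost at most $C(\lambda T+1+\log(1/\lambda))$. For $K\ge C_1$, take $\lambda=\max\{1/T,e^{1-K/C_1}\}$. For smaller $K$, use the bound $CT$.

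**Lower bounds.** In (c), there is a state $s^*$ in which no flow uses $a^0(s^*)$, since otherwise an average of $n$ flows would be slack. Theorem 3.2(i) with $\delta\to0$ gives the claim.

In (b), the same argument gives a state $s^*$ in which no cheapest flow uses $a^0(s^*)$. For some $g>0$, every flow $x$ then satisfies
$$c_\infty\cdot x-v\ge g\,x(s^*,a^0(s^*)).$$
Indeed, both sides are affine, and a small $g$ works at each of the finitely many vertices of the flow polytope.

Take an admissible implementation, and let $I$ be its average idle mass in $s^*$ up to date $T'$. By (2.2),
$$W-\mathrm{FB}\ge gIT'+\mathbb ER_1-O(1).$$
Either $I>T^{-1/2}$, or Theorem 3.2(i) applies with $\delta=T^{-1/2}$. In both cases $W-\mathrm{FB}\ge\kappa\log T$ for large $T$. For finite $K$ and a large constant $C$, either $I>e^{-CK}$, or Theorem 3.2(ii) applies with $\delta=e^{-CK}$. In both cases $W-\mathrm{FB}\ge\kappa Te^{-CK}-O(1)$. Averaging the two bounds proves (b) for large $T$. □

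## E The threshold in the work–shirk model

*Proof of Proposition 3.4.* Put $\Delta=c/(p-q)$ and
$$h(\omega)=(1-q)\omega-\log\big(p+(1-p)e^\omega\big).$$
This function is strictly concave, with $h(0)=0$ and $h'(0)=p-q>0$, and it tends to $-\infty$ as $\omega\to\infty$. Its unique positive root is $\log r$. With $b=-h'(\log r)>0$, we have
$$-q\omega\le h(\omega)\le b(\log r-\omega)\qquad(\omega\ge0).\tag{E.1}$$

**Lower bound.** A worker's offer must satisfy $w(1)-w(0)\ge\Delta$, so $w(0)\le R_t'-q\Delta$. Apply Lemma C.1 to $R_t$ and $R_{t+1}$ with $\alpha=1-p$. The tilted law sends workers to state 0 and leaves shirkers unchanged. If $\iota_i$ is the share of shirkers at level $i$, then
$$d_i\le(1-\iota_i)(p-q)\Delta,\qquad\tilde d_i\le-(1-\iota_i)q\Delta.$$
We have $p\omega_i'-q\omega_i=h(\omega_i)$. Also $\sum_i\iota_i\omega_i\le1$, because a mass $\delta$ shirks. For a contract with $M$ levels, (E.1) gives
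$$\Phi(R_{t+1})-\Phi(R_t)\le\Delta\sum_i(1-\iota_i)h(\omega_i)\le\Delta\big[b(M\log r-\ell)+q\big].$$
Summing over dates yields
$$\mathbb ER_1\ge\frac{\Delta T}\ell\big[b(\ell-M\log r)-q\big].$$
Sublinear rent therefore requires $M\ge(\ell-q/b)/\log r$.

**Upper bound.** Fix $\theta\in(1,r)$ and set $\sigma_t=1-q$. Since $h(\log\theta)>0$, condition (B.1) holds for some $\xi>0$ and some $\rho<1$ slightly above $(1-p)/(1-q)$.

Let a fraction $\delta$ of each state shirk. This plan has reserve $\beta\delta$, where $\beta=\min\{q,1-p\}$. Use the recommendations and payment formulas from the proof of Theorem 3.1, with the present $\Delta$ and a different demerit rule. Set $y(s')=\mathbf 1\{s'=0\}$ for workers, and $y\equiv1-q$ for active shirkers.

The recommended actions are best responses to $-\Delta y$, and (B.3) holds. At most a fraction $\delta$ of the active agents in each state shirk. For small $\delta$, it follows that
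$$\Pr(Y_t=1\mid\mathcal F_t)\le1-p+\delta(p-q)\le\rho\sigma_t.$$
These are the only properties of the demerit rule that the rest of that proof uses. We obtain an exact implementation with payments in $[0,\Delta]$ and rent bounded in $T$. Its rent depends only on date and tier, so it has at most $k+6=\log_\theta(1/\delta)+O_\theta(1)$ levels. Letting $\delta\to0$ and then $\theta\uparrow r$ completes the proof. □
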